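# Output-linear powering of fixed matrices of differential operators in characteristic zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $N$th power of a fixed ordinary differential operator with polynomial coefficients has $O(N^2)$ coefficients. Binary powering finds them in $O(N^\omega)$ field operations, where $\omega$ is a feasible exponent for matrix multiplication. We prove that $O(N^2)$ operations suffice in characteristic zero, using neither fast matrix multiplication nor FFT. More generally, take a matrix of fixed size and degree whose entries are differential or $q$-difference operators ($q$ not a root of unity) in $m$ variables with $s$ parameters, where $n=2m+s\ge2$ is fixed. We compute its $N$th power, and in fact any polynomial of degree $N$ in it, in $O(N^n)$ operations. This is linear in the dense size of the output. The algorithm rests on a structural fact: each entry of the powers, read as a commutative polynomial, satisfies one linear partial ($q$-)differential equation in which $N$ does not occur. The bound extends to differential operators with rational coefficients and, in the falling factorial basis, to recurrence operators.

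## 1 Introduction

Let $\mathbb K$ be a field of characteristic zero, and let $\mathbb K[x]\langle\partial\rangle$ be the Weyl algebra, in which $\partial x=x\partial+1$. Consider the anharmonic oscillator $L=\partial^2+x^4$. Its square is
$$L^2=\partial^4+2x^4\partial^2+8x^3\partial+x^8+12x^2,$$
and $L^N$ has $\Theta(N^2)$ nonzero coefficients. Finding them is known as *normal ordering*.

Multiplying $N$ times by $L$ takes $O(N^3)$ operations. Binary powering takes $O(N^\omega)$, since two operators of order and degree $O(N)$ can be multiplied within that bound [Hoe02]. Conversely, such products are as hard as $N\times N$ matrix products, up to softly quadratic terms [BCL08, Thms. 1 and 2]. So, unless $\omega=2$, no general multiplication routine will bring binary powering down to the size of its output.

In the commutative case, Bostan, Neiger and Yurkevich [BNY23] found a way around large multiplications. They compute the $N$th power of a fixed matrix over $\mathbb K[x]$ in $O(N)$ operations, by showing that its entries are annihilated by small elements of the Weyl algebra. This saves the logarithmic factors of FFT. We ask what happens when the Weyl algebra supplies the entries as well:

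> *Can a matrix of differential operators be raised to the power $N$ in time linear in the size of the result?*

Here a power of $N$ is at stake. The method of [BNY23] does not apply, because it relies on eigenvalues or on a rational generating function. Already the coefficients of $(x\partial)^N$ are the Stirling numbers of the second kind [B+07], a standard example of a non-holonomic sequence [CKS09]. Nevertheless, the answer is yes.

*Main result.* Let $\mathbb A$ be the $\mathbb K$-algebra generated by $z_1,\dots,z_s$, $x_1,\dots,x_m$, $\partial_1,\dots,\partial_m$, where any two generators commute except that
$$\partial_ix_i=q_ix_i\partial_i+h_i\qquad(q_i\in\mathbb K^*,\ h_i\in\mathbb K).$$
We call $\mathbb A$ *admissible* if, for each $i$, either $q_i=1$ and $h_i\neq0$, or $q_i$ is not a root of unity. This covers partial differential operators ($q_i=h_i=1$), $q$-difference operators ($h_i=0$), mixtures of both, and commutative polynomials ($m=0$). Elements are written in the basis $z^\gamma x^\alpha\partial^\beta$, and *degree* means total degree.

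**Theorem 1.1.** *Fix integers $n\ge2$ and $r,d\ge1$. Let $\mathbb K$ be an effective field of characteristic zero, and let $\mathbb A$ be an admissible algebra with $n=2m+s$ generators. Given $M\in\mathbb A^{r\times r}$ of degree at most $d$ and $f\in\mathbb K[y]$ of degree at most $N$, one can compute $f(M)$, and in particular $M^N$, in $O(N^n)$ operations in $\mathbb K$.*

The algorithm is deterministic and makes no genericity assumption. Its constant depends only on $n,r,d$. The bound matches the output size: in the differential case, the $N$th power of $1$ plus the sum of the generators has $\binom{N+n}{n}$ nonzero coefficients.

For $n=1$ and $f=y^N$, the statement is the theorem of [BNY23]. For $n=1$ and arbitrary $f$ it would include the Taylor shift, for which we know no linear-time algorithm.

*Previous work.* Fast multiplication of differential operators is due to van der Hoeven [Hoe02], with refinements in [BCL08, BBH12]. Bostan and Schost [BS09, §6.3] combine it with binary powering to raise a matrix differential operator to the power $N$ in $O(N^\omega)$ operations, in characteristic larger than $N$. In $m$ variables the same scheme multiplies matrices of size $\Theta(N^m)$, which leads to $\tilde O(N^{m\omega+s})$. Even with the recently announced bound $\omega\le9/4$ over $\mathbb C$ [OAI26], this estimate exceeds the output size by a factor $N^{m/4}$.

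For $m=1$, operators act by banded matrices, and De Sa et al. [D+18] give fast algorithms for the associated Krylov matrices. It appears that a bound $\tilde O(N^2)$ could be assembled from these tools, although we have not seen it stated. That route keeps logarithmic factors, and the bandwidth is no longer bounded when $m\ge2$.

Several of our ingredients are classical. Solving $LX=XL$ by successive quadratures goes back to Schur [Sch05], and is used algorithmically in [J+24]. Computing a power from a small differential equation appears in [FS97], and is the principle of [BNY23]. From [BNY23, §3.3] we also borrow the idea of recovering a few singular coefficients from an expansion at another point. Our dimension counts follow Lipshitz [Lip88], our polynomial bases are in the spirit of [ABP95], and our boundary data are of Riquier's type [Riq10].

The two main new steps are an elimination between a left and a right recurrence, which yields an equation for every matrix, and a linear-time solver for such equations in any fixed number of variables.

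*Outline.* Section 2 treats an example. Section 3 proves that each entry of the powers of $M$ satisfies a fixed equation. Section 4 solves that equation and proves Theorem 1.1. Section 5 deduces results for other kinds of operators.

*Basics of complexity and admissible algebras.* We count the operations $\pm,\times,\div$ and zero tests in $\mathbb K$. "Bounded" means bounded in terms of $n,r,d$. We write $\mathsf M(N)$ for the cost of polynomial multiplication in degree $N$, and $\tilde O$ hides logarithmic factors.

In an admissible algebra, the product of two monomials is a nonzero scalar times the monomial with added exponents, plus terms of lower degree. Hence leading exponents for the graded lexicographic order add under multiplication. It follows that $C\otimes_{\mathbb K}\mathbb A$ is a domain for every commutative $\mathbb K$-algebra $C$ that is a domain. The opposite algebra $\mathbb A^{\rm op}$ is admissible, with the roles of $x_i$ and $\partial_i$ exchanged.

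## 2 The case of Schrödinger operators

Let $L=\partial^2+V(x)$, where $V\in\mathbb K[x]$ has fixed degree $d$. Write $L^N=\sum_{j=0}^{2N}X_j(x)\partial^j$.

### 2.1 A recurrence via commutation

Extracting the coefficient of $\partial^{j+1}$ in $L\cdot L^N=L^N\cdot L$ gives
$$2X_j'=-X_{j+1}''+\sum_{k=1}^d\binom{j+1+k}{k}V^{(k)}X_{j+1+k}.\tag{1}$$
Every $X_j$ has degree $O(N)$. Thus (1) yields $X_j$ from $X_{j+1},X_{j+2},\dots$ in $O(N)$ operations, provided that $X_j(0)$ is known.

### 2.2 Constants of integration via a one-sided ideal

The polynomial $Y_N(\xi)=\sum_jX_j(0)\xi^j$ represents $L^N$ modulo the right ideal $x\,\mathbb K[x]\langle\partial\rangle$. On the quotient, right multiplication by $\partial$ acts as $\xi$, and right multiplication by $x$ acts as $d/d\xi$. Therefore
$$Y_0=1,\qquad Y_{k+1}=\xi^2Y_k+V(d/d\xi)\,Y_k .$$
This is the naive iteration with one variable fewer, so it costs $O(N^2)$. Together with (1), it gives $L^N$ in $O(N^2)$ operations.

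### 2.3 Comments on the example

Two difficulties arise in general.

First, for matrices, $MX=XM$ may impose no condition on some entries of $X$. This happens for $M=\operatorname{diag}(L,0)$, and conjugation can hide such a splitting.

Second, the recurrence may be singular. For $L=x\partial^2+V$, the left side of (1) becomes $2xX_j'-jX_j$, which loses the coefficient of $x^{j/2}$ for every even $j$. Moving the origin removes the singularities, but moving it back costs a logarithmic factor. In several variables, the leading coefficient of the recurrence is moreover itself an operator.

The next two sections deal with these difficulties in turn.

## 3 One equation for all powers

The *symbol* of an element of $\mathbb A$ is the commutative polynomial obtained by replacing $z^\gamma x^\alpha\partial^\beta$ with $z^\gamma x^\alpha\xi^\beta$. We identify elements with their symbols, and write $(t_1,\dots,t_n)=(z,x,\xi)$.

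Each variable has a *parameter*: $1$ for $z_i$, and $q_i$ for $x_i$ and $\xi_i$. For a variable $t$ with parameter $q$, set
$$[k]=1+q+\dots+q^{k-1},\qquad D_t\,t^k=[k]\,t^{k-1}.$$
By admissibility, the numbers $[0]=0,[1],[2],\dots$ are pairwise distinct. If $q=1$, then $D_t$ is the usual derivative.

Let $\mathbb D$ be the algebra of operators on $\mathbb K[t_1,\dots,t_n]$ generated by the $t_i$ and the $D_i=D_{t_i}$. Since $D_t\,t=q\,tD_t+1$, it is spanned by the $t^\alpha D^\beta$. These are linearly independent: apply a nontrivial combination to $t^\beta$, for a componentwise minimal $\beta$ occurring in it. So $\mathbb D$ is admissible, and in particular a domain.

The *size* of an operator is the largest exponent of any $t_i$ or $D_i$ in it. Size is subadditive under products.

**Theorem 3.1.** *Under the assumptions of Theorem 1.1, let $1\le i,j\le r$. There is a nonzero $\delta\in\mathbb D$, of size at most $21n^2r^4d$, such that*
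$$\delta\big((M^k)_{ij}\big)=0\qquad\text{for all }k\ge0.$$
*It can be computed in a bounded number of operations.*

Throughout this section, $u_k=(M^k)_{ij}$.

### 3.1 Two-sided multiplication

The algebra $\mathbb B=\mathbb A\otimes_{\mathbb K[z]}\mathbb A^{\rm op}$ is admissible, with $4m+s\le2n$ generators. It acts on $\mathbb A$ by $(a\otimes b)\cdot u=aub$.

**Lemma 3.2.** *This action embeds $\mathbb B$ into $\mathbb D$. Elements of degree at most $k$ have size at most $k$.*

*Proof.* Multiplication by $z_i$, left multiplication by $x_i$ and right multiplication by $\partial_i$ multiply the symbol by $z_i$, $x_i$ and $\xi_i$ respectively.

Put $w_i=h_i+(q_i-1)x_i\xi_i$, which is nonzero by admissibility. We have $\partial_ix_i^k=q_i^kx_i^k\partial_i+h_i[k]x_i^{k-1}$ and $q_i^k=1+(q_i-1)[k]$. Hence left multiplication by $\partial_i$ and, symmetrically, right multiplication by $x_i$ act as
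$$\Lambda_i=\xi_i+w_iD_{x_i},\qquad \Pi_i=x_i+w_iD_{\xi_i}.\tag{2}$$
All these operators have size at most $1$, which gives the size bound.

The basis element $z^\gamma x^\alpha\partial^\beta\otimes x^{\alpha'}\partial^{\beta'}$ acts as $z^\gamma x^\alpha\xi^{\beta'}\Lambda^\beta\Pi^{\alpha'}$. Now $\Lambda^\beta\Pi^{\alpha'}$ is a nonzero polynomial times $D_x^\beta D_\xi^{\alpha'}$, plus terms of lower total order in the $D$'s. So the $\Lambda^\beta\Pi^{\alpha'}$ are left linearly independent over $\mathbb K[t_1,\dots,t_n]$, and the map is injective. ∎

We will use the following standard quantitative form of the Ore condition.

**Lemma 3.3.** *Let $R$ be admissible with $\nu\ge1$ generators, and let $v_0,\dots,v_\rho\in R^\rho$ have degree at most $\kappa$, where $\kappa\geq1$. Then $\sum_k a_kv_k=0$ for some $a_k\in R$, not all zero, of degree at most $\nu\kappa(\rho+1)$. The same holds with coefficients on the right.*

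*Proof.* Let $l=\nu\kappa(\rho+1)$. The relation is a linear system over $\mathbb K$ with $(\rho+1)\binom{l+\nu}{\nu}$ unknowns and $\rho\binom{l+\kappa+\nu}{\nu}$ equations. There are more unknowns than equations, because
$$\frac{\binom{l+\nu}{\nu}}{\binom{l+\kappa+\nu}{\nu}}=\prod_{k=1}^\nu\Big(1-\frac{\kappa}{l+\kappa+k}\Big)>1-\frac{\nu\kappa}{l}=\frac{\rho}{\rho+1}.\qquad∎$$

### 3.2 A left and a right recurrence are essentially coprime

Let $y$ be a central variable and $C=\mathbb K[z,y]$. Let $\mathbb A_0\subseteq\mathbb A$ be the subalgebra generated by the $x_i$ and $\partial_i$. Then
$$\mathbb B[y]=C\otimes\mathbb A_0\otimes\mathbb A_0^{\rm op}$$
acts on sequences of elements of $\mathbb A$, with $y$ acting as the shift. Recurrences with coefficients on the left lie in $C\otimes\mathbb A_0$. Those with coefficients on the right lie in $R=C\otimes\mathbb A_0^{\rm op}$.

Call a nonzero $b\in R$ *primitive* if its coefficients in $C$, on the monomial basis of $\mathbb A_0^{\rm op}$, have gcd $1$.

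**Lemma 3.4.** *Let $a\in C\otimes\mathbb A_0$ be nonzero and let $b\in R$ be primitive. If $p,p'\in\mathbb B[y]$ satisfy $pa+p'b=0$ and $\deg_yp<\deg_yb$, then $p=p'=0$.*

*Proof.* Otherwise $p$ and $p'$ are both nonzero, since $\mathbb B[y]$ is a domain. Expand elements of $\mathbb B[y]=\mathbb A_0\otimes R$ on the monomials of $\mathbb A_0$, and let a bar denote the leading coefficient, which lies in the domain $R$. Then $\bar b=b$ and $\bar a\in C\setminus\{0\}$. Comparing leading coefficients in $pa=-p'b$ gives
$$\bar p\,\bar a=\lambda\,\bar p'\,b\qquad\text{for some }\lambda\in\mathbb K^*.$$

Let $\pi$ be an irreducible factor of $\bar a$. The ring $R/\pi R=(C/\pi C)\otimes\mathbb A_0^{\rm op}$ is a domain, and $b$ is nonzero in it by primitivity. Hence $\pi$ divides $\bar p'$, and we can cancel $\pi$ on both sides.

After doing so for all factors of $\bar a$, with multiplicity, we obtain $\bar p=p''b$ with $p''\in R$ nonzero. Thus $\deg_yp\ge\deg_y\bar p\ge\deg_yb$, a contradiction. ∎

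*Proof of Theorem 3.1 for $m\ge1$.* We proceed in three steps.

**Step 1: two recurrences.** Apply Lemma 3.3 on the left to the $i$th rows of $M^0,\dots,M^r$, and on the right to their $j$th columns. Multiply the first relation on the right by $M^k$, and the second on the left by $M^k$. This gives nontrivial recurrences
$$\sum_{l=0}^ra_l\,u_{k+l}=0,\qquad\sum_{l=0}^ru_{k+l}\,b_l=0\qquad(k\ge0),$$
whose coefficients have degree at most $d_1=nr(r+1)d$. In other words, the sequence $u=(u_k)_k$ is annihilated by $a=\sum_l(a_l\otimes1)y^l$ and by $\sum_l(1\otimes b_l)y^l$.

Write the latter as $\chi b$, with $\chi\in C$ and $b$ primitive. The coefficients of $b$ still have degree at most $d_1$. Since $\chi$ is central, both $a$ and $b$ annihilate $\chi u$.

**Step 2: eliminating the shift.** Let $\sigma=\deg_ya$ and $\tau=\deg_yb$, both at most $r$. If $\sigma+\tau=0$, put $\delta_0=a$. Otherwise, consider the $\sigma+\tau$ elements
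$$y^la\quad(0\le l<\tau),\qquad y^lb\quad(0\le l<\sigma).$$
Their coefficients of $y,y^2,\dots,y^{\sigma+\tau-1}$ form $\sigma+\tau$ vectors in $\mathbb B^{\sigma+\tau-1}$. By Lemma 3.3 there are $p,p'\in\mathbb B[y]$, not both zero and with $\deg_yp<\tau$, such that
$$\delta_0=pa+p'b$$
is free of $y$. By Lemma 3.4, $\delta_0\neq0$.

In both cases, $\delta_0\in\mathbb B$ annihilates $\chi u$ and has degree at most $d_2=(4nr+1)d_1\le10n^2r^3d$.

**Step 3: removing the central factor.** Put $v_k=\delta_0\cdot u_k$. Then $\chi v=0$, which is a nonzero recurrence of order at most $r$ with coefficients in $\mathbb K[z]$. We have $\deg_{\xi_1}v_k<d_2+rd$ for $k<r$. The recurrence does not involve $\xi_1$, so this bound holds for all $k$ by induction. Hence
$$\delta=D_{\xi_1}^{\,d_2+rd}\,\delta_0$$
annihilates every $u_k$. It is nonzero by Lemma 3.2 and because $\mathbb D$ is a domain. Its size is at most $2d_2+rd\le21n^2r^3d$.

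The construction uses only linear systems, products and polynomial gcds of bounded size. ∎

For $r=1$ and $M=(L)$ with $L\notin\mathbb K[z]$, one may take $a=y-L\otimes1$ and $b=y-1\otimes L$. Their difference is the commutator used in Section 2.

### 3.3 The commutative case

When $m=0$ there is no difference between left and right. We use two of the variables instead.

*Proof of Theorem 3.1 for $m=0$.* We have $\sum_ku_ky^k=P/Q$, where $Q=\det(\mathrm{Id}-yM)$, $\deg_yP<r$, and $P,Q$ have degree at most $rd$ in $z$. For $k+l\le2r-1$, the polynomial
$$Q^{2r}D_1^kD_2^l(P/Q)$$
has degree less than $2r^2$ in $y$ and at most $2r^2d$ in $z$. There are $r(2r+1)>2r^2$ such pairs $(k,l)$.

Apply Lemma 3.3 in $\mathbb K[z]$ to the coefficient vectors, with respect to $y$, of $2r^2+1$ of these polynomials. This gives a nontrivial relation whose coefficients $p_{kl}(z)$ have degree at most $6nr^4d$. Take $\delta=\sum p_{kl}D_1^kD_2^l$. ∎

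## 4 Solving the equation in linear time

Fix $e\ge1$, and let $\Delta\ge e$. We want to recover a polynomial $u$ of partial degrees at most $\Delta$ from $\delta u$ and boundary data, where $\delta\ne0$ has size at most $e$. Constants in this section may depend on $n$ and $e$. The values $q^k$, $[k]$ and $[k]!=[1]\cdots[k]$ for $k=O(\Delta)$ are tabulated once, in $O(\Delta)$ operations.

A full change of origin is too expensive. We therefore compute the expansions at several origins simultaneously, and let each supply the few coefficients that the others miss.

### 4.1 Tables and boundaries

For a variable $t$ with parameter $q$, and for $c\in\mathbb K$, define the Newton basis
$$\varphi_{c,k}(t)=(t-c)(t-cq)\cdots(t-cq^{k-1}),\qquad k\ge0.$$
For $c=0$ this is the monomial basis. One checks that $t\varphi_{c,k}=\varphi_{c,k+1}+cq^k\varphi_{c,k}$ and $D_t\varphi_{c,k}=[k]\varphi_{c,k-1}$. Write $u=\sum_ku^c_k\varphi_{c,k}$, with $u_k^c=0$ for $k<0$. Then
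$$(tu)^c_k=u^c_{k-1}+cq^ku^c_k,\qquad(D_tu)^c_k=[k+1]\,u^c_{k+1}.\tag{3}$$
In particular $u_k^c=(D_t^ku)(c)/[k]!$. Evaluating this in the basis attached to another point $c^*$ gives
$$u^c_k=\sum_{l=k}^{\Delta}\frac{[l]!}{[k]!\,[l-k]!}\;\varphi_{c^*,\,l-k}(c)\;u^{c^*}_l.\tag{4}$$
For one value of $k$, all the scalars in (4) can be computed in $O(\Delta)$ operations.

For each variable $t_i$, with parameter $q$, choose a set $\Gamma_i\subset\mathbb K$ of $e+1$ points $c$ such that the sets $\{cq^k:0\le k\le\Delta\}$ are pairwise disjoint. If $q=1$, any $e+1$ distinct points will do. Otherwise take $q^{j(\Delta+1)}$ for $0\le j\le e$. Put $\Gamma_i^+=\Gamma_i\cup\{0\}$.

- The *table* of $u\in\mathbb K[t_1,\dots,t_n]$ consists of its coefficients on the basis $\big(\prod_i\varphi_{c_i,k_i}(t_i)\big)_{k_1,\dots,k_n}$, for every $(c_1,\dots,c_n)\in\prod_i\Gamma_i^+$.
- The *boundary* of $u$ consists of the entries of the table such that, for at least one $i$, both $c_i\in\Gamma_i$ and $k_i<e$.

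A table has $O(\Delta^n)$ entries and includes the monomial coefficients. By (3), an operator of size at most $e$ can be applied to a table in $O(\Delta^n)$ operations.

### 4.2 Recurrences between slices

Let $t=t_1$ have parameter $q$, and let $\mathbb D'$ be the algebra of operators in $t_2,\dots,t_n$. The *slices* of $u$ are the polynomials $u_k^c\in\mathbb K[t_2,\dots,t_n]$ in the expansion $u=\sum_ku_k^c\varphi_{c,k}(t)$.

**Lemma 4.1.** *Let $\delta\ne0$ have size at most $e$. For each $c\in\Gamma_1^+$ there are an integer $\mu$ with $|\mu|\le e$ and operators $I_k,J_{k,j}\in\mathbb D'$ of size at most $e$, each computable in $O(1)$ operations, such that every polynomial $u$ satisfies*
$$I_k\,u^c_k=(\delta u)^c_{k-\mu}-\sum_{j=1}^{2e}J_{k,j}\,u^c_{k-j}\qquad(0\le k\le\Delta).\tag{5}$$
*Moreover:*

1. *for each $c$, we have $I_k=0$ for at most $2e$ values of $k$;*
2. *for some $c=c^*\in\Gamma_1$, we have $I_k\ne0$ whenever $e\le k\le\Delta$.*

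*Proof.* Write $\delta=\sum_{j\le\ell}\delta_j(t)D_t^j$, with $\delta_j\in\mathbb D'[t]$ and $\delta_\ell\ne0$. The polynomial $\delta_\ell$ vanishes at no more than $e$ points of $\mathbb K$.

*First case: the points $cq^k$ are pairwise distinct, or $\delta_\ell(c)\ne0$.* Take $\mu=\ell$. For $k\ge\ell$, formulas (3) give (5) with
$$I_k=[k][k-1]\cdots[k-\ell+1]\;\delta_\ell(cq^{k-\ell}).$$
For $k<\ell$, take all the operators to be zero. The points $cq^k$ are either pairwise distinct or all equal to $c$, so $I_k$ vanishes for at most $\ell+e\le2e$ values of $k$.

By the choice of $\Gamma_1$, some $c^*\in\Gamma_1$ satisfies $\delta_\ell(c^*q^k)\ne0$ for all $0\le k\le\Delta$. It falls under this case, which proves item 2.

*Second case: all remaining $c$.* Here $cq^k=c$ for all $k$, so $\varphi_{c,k}=(t-c)^k$. Write $\delta=\sum_{i,j\le e}\gamma_{ij}(t-c)^iD_t^j$ with $\gamma_{ij}\in\mathbb D'$, and let $\mu=\max\{j-i:\gamma_{ij}\ne0\}$. Since $[k-l]=q^{-l}([k]-[l])$ for $l\le k$, we have
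$$(t-c)^iD_t^j\,(t-c)^k=\theta_j([k])\,(t-c)^{k-j+i},\qquad\theta_j(T)=\prod_{l=0}^{j-1}q^{-l}(T-[l]),$$
where both sides are zero if $k<j$. Extracting the coefficient of $(t-c)^{k-\mu}$ in $\delta u$ gives (5) with
$$I_k=\sum_{j-i=\mu}\gamma_{ij}\,\theta_j([k]).$$
As $\deg\theta_j=j$, this is a nonzero polynomial of degree at most $e$ evaluated at $[k]$. The $[k]$ are pairwise distinct, so it vanishes at most $e$ times. ∎

**Proposition 4.2.** *Let $n\ge0$, let $\delta\in\mathbb D$ be nonzero of size at most $e$, and let $u$ have partial degrees at most $\Delta$. From $\delta$, the table of $\delta u$ and the boundary of $u$, one can compute the table of $u$ in $O(\Delta^n)$ operations.*

*Proof.* We use induction on $n$, and write $T(n)$ for the cost. For $n=0$, divide by the nonzero scalar $\delta$.

Let $n\ge1$. The table of $u$ is the collection of the tables of its slices $u_k^c$, for $c\in\Gamma_1^+$ and $0\le k\le\Delta$. The boundary of every slice is part of the boundary of $u$.

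Suppose that $I_k\ne0$ and that the tables of $u_l^c$ are known for $l<k$. Then the table of the right side of (5) costs $O(\Delta^{n-1})$ operations. The induction hypothesis, applied to $I_k$ and $u_k^c$, gives the table of $u_k^c$ in $T(n-1)$ further operations. Call this a *regular step*.

First find a point $c^*$ as in Lemma 4.1, in $O(\Delta)$ operations. The tables of $u_k^{c^*}$ for $k<e$ belong to the boundary of $u$. Those for $e\le k\le\Delta$ follow by regular steps.

Then treat each other $c\in\Gamma_1^+$, by increasing $k$. If $I_k\ne0$, make a regular step. If $I_k=0$, use (4), which expresses the required table as a linear combination of at most $\Delta+1$ known ones. This costs $O(\Delta^n)$ and happens at most $2e$ times for each $c$.

Altogether,
$$T(n)\le(e+2)(\Delta+1)\,T(n-1)+O(\Delta^n),$$
so $T(n)=O(\Delta^n)$. ∎

### 4.3 Computing $f(M)$ in $O(N^n)$

Take $e=21n^2r^4d$ and $\Delta=\max(dN,e)$.

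**Lemma 4.3.** *The boundaries of the entries of $f(M)$ can be computed in $O(N^n)$ operations.*

*Proof.* Fix $i$ and $c\in\Gamma_i$, and put $\varphi=\varphi_{c,e}$. The polynomials $\varphi_{c,k}$ have degree less than $e$ for $k<e$, and are multiples of $\varphi$ for $k\geq e$. So the part of the boundary attached to $(i,c)$ depends only on the remainder of the symbol modulo $\varphi(t_i)$.

Write $f=\sum_kf_ky^k$. Horner's rule gives $f(M)=F_N$, where $F_0=f_N\mathrm{Id}$ and
$$F_{j+1}=F_jM+f_{N-j-1}\mathrm{Id}=MF_j+f_{N-j-1}\mathrm{Id}.\tag{6}$$

If $t_i$ is one of the variables $z$ or $x$, the symbols divisible by $\varphi(t_i)$ form the right ideal $\varphi(t_i)\mathbb A$. We run the first form of (6) modulo this ideal. If $t_i=\xi_l$, they form the left ideal $\mathbb A\,\varphi(\partial_l)$, and we run the second form.

Remainders have $O(N^{n-1})$ coefficients. By Lemma 3.2, each of the $N$ steps therefore costs $O(N^{n-1})$.

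It remains to convert the final remainder to the Newton bases, one variable at a time. For each variable other than $t_i$, there are $O(N^{n-2})$ univariate conversions, each costing $O(N^2)$ by repeated division by linear factors. The conversion in $t_i$ costs $O(N^{n-1})$. ∎

> **Algorithm 1.** OpMatEval$(M,f)$
>
> *Input:* $M\in\mathbb A^{r\times r}$ and $f\in\mathbb K[y]$, as in Theorem 1.1. *Output:* $f(M)$.
>
> 1. For each $(i,j)$, compute an operator $\delta_{ij}$ as in Theorem 3.1.
> 2. Compute the boundaries of the entries of $f(M)$ by Lemma 4.3.
> 3. For each $(i,j)$, solve $\delta_{ij}u=0$ with this boundary, by Proposition 4.2.
> 4. Return the parts of the tables with $(c_1,\dots,c_n)=(0,\dots,0)$.

*Proof of Theorem 1.1.* By linearity, $\delta_{ij}$ annihilates $f(M)_{ij}$, whose partial degrees are at most $\Delta$. So Algorithm 1 is correct. Step 1 has bounded cost, and Steps 2 and 3 cost $O(N^n)$. ∎

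## 5 Impact on other powering problems

### 5.1 C-finite sequences and recurrence operators

Suppose that $u_{k+r}=c_{r-1}u_{k+r-1}+\dots+c_0u_k$, with coefficients and initial terms of bounded degree in an algebra $\mathbb A$ as in Theorem 1.1. Powering the companion matrix gives $u_N$ in $O(N^n)$ operations.

Next, let $\mathbb S=\mathbb K[z_1,\dots,z_s,\nu_1,\dots,\nu_m]\langle S_1,\dots,S_m\rangle$ be the algebra of recurrence operators, in which $S_i\nu_i=(\nu_i+1)S_i$.

**Corollary 5.1.** *Let $\mathbb K$ have characteristic zero, and let $n=2m+s\ge2$ be fixed. For a matrix $M$ over $\mathbb S$ of fixed size and degree, and for $\deg f\le N$, one can compute $f(M)$ in $O(N^n)$ operations in the falling factorial basis for the $\nu_i$. In the monomial basis, $O(N^{n-1}\mathsf M(N)\log N)$ operations suffice.*

*Proof.* Take $\mathbb A$ with all $q_i=h_i=1$. The assignments $\nu_i\mapsto x_i\partial_i$ and $S_i\mapsto\partial_i$ define a homomorphism $\mathbb S\to\mathbb A$. It sends $\nu_i(\nu_i-1)\cdots(\nu_i-a+1)S_i^b$ to $x_i^a\partial_i^{a+b}$. So the required coefficients can be read off from the output of Theorem 1.1. Each univariate conversion to the monomial basis costs $O(\mathsf M(N)\log N)$ [BCL08, Lem. 1(c)]. ∎

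### 5.2 Differential operators with rational coefficients

**Theorem 5.2.** *In the setting of Theorem 1.1, assume that $m\ge1$ and that all $q_i=h_i=1$. Let $M=g^{-1}\widetilde M$, where $g\in\mathbb K[z,x]\setminus\{0\}$ and $\widetilde M\in\mathbb A^{r\times r}$ have degree at most $d$. If $\deg f\le N$, then $g^{(d+1)N}f(M)$ has entries in $\mathbb A$ and can be computed in $O(N^n)$ operations.*

*Proof.* Put $\kappa=d+1$ and $E=\kappa N$. Symbols now lie in $\mathbb K[z,x,\xi][1/g]$, and formulas (2) still hold.

*Denominators.* Let $W_k$ be the space of operators $g^{-k}P$ with $P\in\mathbb A$ of degree at most $\kappa k$. Then $W_k\subseteq W_{k+1}$. Left multiplication by $g^{-1}$, or by a generator of $\mathbb A$, maps $W_k$ into $W_{k+1}$. Thus left multiplication by $M$ raises the index by at most $\kappa$.

With $F_j$ as in (6), the entries of $F_j$ lie in $W_{\kappa j}$, and those of $F_jg^{-1}$ lie in $W_{\kappa j+1}$. Hence
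$$Y_j=g^EF_j\quad(j\le N),\qquad Z_j=g^EF_jg^{-1}\quad(j<N)$$
are matrices over $\mathbb A$ of degree $O(N)$. We want $Y_N$. Since $g$ involves at most $n-1$ variables, all of $g,g^2,\dots,g^E$ can be computed in $O(N^n)$ operations.

*The equation.* For $k\le r$, both $g^{\kappa r}M^k$ and $M^kg^{\kappa r}$ are matrices over $\mathbb A$ of bounded degree. For the latter, note that $M$ maps $g^l\mathbb A^r$ into $g^{l-\kappa}\mathbb A^r$. Applying Lemma 3.3 to the rows of the former and the columns of the latter gives left and right recurrences for $(M^k)_{ij}$, with coefficients in $\mathbb A$ of bounded degree.

Steps 2 and 3 of Section 3.2 then apply unchanged. They give a nonzero $\delta\in\mathbb D$, of bounded size $e_0$, that annihilates $f(M)_{ij}$. The nonzero operator $g^{E+ne_0}\,\delta\,g^{-E}$ annihilates $(Y_N)_{ij}$. It is obtained by substituting $D_l-E\,D_l(g)/g$ for each $D_l$ and multiplying on the left by $g^{ne_0}$. So it lies in $\mathbb D$, has bounded size $e$, and is computed in $O(1)$ operations.

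*The boundary.* Choose the sets $\Gamma_i$ so that $g|_{t_i=c}\ne0$ for all $c\in\Gamma_i$. This excludes at most $d$ points for each variable. As in Lemma 4.3, it suffices to compute $Y_N$ modulo $(t_i-c)^e$ in $N$ steps of cost $O(N^{n-1})$.

If $t_i=\xi_l$, put $G_j=g^{\kappa j}F_j$, so that $G_N=Y_N$. Then
$$G_{j+1}=\big(g^{\kappa(j+1)}Mg^{-\kappa j}\big)G_j+f_{N-j-1}\,g^{\kappa(j+1)}\mathrm{Id}.$$
The matrix in parentheses has entries in $\mathbb A$ of bounded degree, computed by a substitution as above. We run this recurrence modulo the left ideal $\mathbb A(\partial_l-c)^e$.

Otherwise, we work modulo the right ideal $(t_i-c)^e\mathbb A$ and use
$$Z_j\,g=Y_j,\qquad Y_{j+1}=Z_j\widetilde M+f_{N-j-1}\,g^E\mathrm{Id}.$$
Only the first equation needs comment. For an entry $Z$ of $Z_j$, let $Z_{k,\beta}$ be the coefficient of $(t_i-c)^k\xi^\beta$. By Leibniz's rule, the corresponding coefficient of $Zg$ is $g|_{t_i=c}\cdot Z_{k,\beta}$ plus a bounded number of other terms. Each of these is a polynomial of bounded degree times some other $Z_{k',\beta'}$, with $k'\le k$ and $\beta'\ge\beta$ componentwise.

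We thus find the $Z_{k,\beta}$ for $k<e$, by increasing $k$ and decreasing $|\beta|$. Each requires one exact division by the nonzero polynomial $g|_{t_i=c}$. Schoolbook division by a polynomial of bounded degree takes time linear in the dense size of the dividend, so the step costs $O(N^{n-1})$.

Proposition 4.2, with $\Delta=\max(\kappa E,e)$, now gives $Y_N$. ∎

## 6 Perspectives

For fixed matrices over admissible algebras in characteristic zero, powering costs no more than writing down a dense output, up to a constant factor. Several questions remain open.

*Dependence on the size and the degree.* The bound $21n^2r^4d$ comes from crude dimension counts, and our solver keeps up to $(e+2)^n$ expansions. The general constant is therefore large, and we have not implemented the algorithm. Section 2 shows that the constant can be small in particular cases. Sharp bounds on the size of $\delta$ would be the first step towards a practical general version.

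*Small characteristic and roots of unity.* In these cases $[k]$ vanishes periodically. The number of singular slices in Lemma 4.1 then grows with $N$, and our boundary no longer determines the solution.

*Recurrence operators in the monomial basis.* We do not know whether the logarithmic factors in Corollary 5.1 can be removed.

*Products of two powers.* Our equation exists because each entry of $M^k$ satisfies both a left and a right recurrence. The argument does not cover $L_1^NL_2^N$ for two fixed noncommuting operators in $\mathbb K[x]\langle\partial\rangle$. Can this product also be computed in $O(N^2)$ operations?
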